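# How Fast Can SPACO Converge? Exact Exponents for Penalty Descent–Ascent with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

SPACO is a single-loop quadratic-penalty method for stochastic nonconvex–concave minimax optimization with coupled constraints. We determine its best worst-case convergence exponent over all power-law choices of stepsizes, penalty and regularization. On smooth problems with a uniform Slater condition, the best rate for the KKT residual of the iterates is $K^{-1/7}$ with single samples and $K^{-1/5}$ with exact gradients. The original guarantee yields $K^{-1/15}$. Polynomially growing minibatches cannot improve the resulting sample complexity $\varepsilon^{-7}$. The lower bound rests on a three-variable example in which the penalty on one coupled constraint sustains an oscillation. When the penalty $\rho$ grows as fast as the regularization $\sigma$ decays, the example shows that $\sigma/\rho$ is the critical order of the stepsize ratio. The lower bounds concern the iterates of SPACO, not averaged outputs or other algorithms.

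## 1. Introduction

We study the minimax problem with coupled constraints (MCC)

$$\min_{x\in X}\max_{y\in Y}\{f(x,y)\mid c(x,y)\le0\},\qquad f(x,y)=\mathbb E\,F(x,y;\xi),\tag{1}$$

with $f$ concave and each $c_i$ convex in $y$. The algorithm SPACO [1, 2] keeps no multipliers. It alternates one ascent step and one descent step on

$$\psi_k(x,y)=f(x,y)-\tfrac{\rho_k}{2}\|[c(x,y)]_+\|^2-\tfrac{\sigma_k}{2}\|y\|^2,$$

while $\rho_k\to\infty$ and $\sigma_k\to0$.

In [1], $\rho_k\asymp k^t$ and $\sigma_k\asymp k^{-t}$. The descent stepsize is $\alpha_k\asymp k^{-6t-s}$ and the ascent stepsize is $\beta_k\asymp k^{-t-s}$. Theorem 3.5 there bounds the squared gradient mapping of $\varphi_k=\max_{y\in Y}\psi_k(\cdot,y)$ by $O(K^{8t+s-1}+K^{3t-s})$. Passing to the KKT residual of (1) adds a bias of order $K^{-t}$. Balancing the three terms gives the residual $K^{-1/15}$.

**How much of this slowness comes from the analysis, and how much from the algorithm?**

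### 1.1. Contribution

All results are for smooth problems with a uniform Slater condition and for power-law schedules.

**Exact exponents.** With minibatches of size $\lceil k^\nu\rceil$, the best worst-case rate of the iterates is $K^{-\gamma(\nu)}$, where

$$\gamma(\nu)=\min\{1/5,\ (1+\nu)/7\}.\tag{2}$$

The upper and lower bounds match without logarithmic factors. The lower bound allows four independent exponents, arbitrary prefactors and any momentum weights. The schedules of [1] have rate exactly $K^{-t}$, where $t<1/11$.

**A sharp timescale threshold.** Let $\rho_k\asymp1/\sigma_k\asymp k^t$. The ratio $\alpha_k/\beta_k\asymp k^{-5t}$ of [1] can be relaxed to $k^{-2t}$. With any smaller exponent, SPACO can stay away from the KKT set for a fixed fraction of its iterations, even with exact gradients.

### 1.2. Related Work

Multiplier methods for MCC appear in [3–6]. For deterministic nonconvex–concave problems with nonlinear constraints, Lu and Mei [4] obtain $O(\varepsilon^{-4}\log(1/\varepsilon))$, and the single-loop method ALDER [6] obtains $O(\varepsilon^{-4})$. Our lower bound $\Omega(\varepsilon^{-5})$ for SPACO with exact gradients exceeds both. Theorem numbers and parameter ranges for SPACO refer to [1].

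The closest lower bounds concern problems without coupled constraints. Li, Nagarajan, Pan and Zhang [7] give tight rates for regularized descent–ascent. Ha [8] gives tight rates for stochastic descent–ascent in nonconvex–PŁ games. Li, Farnia, Das and Jadbabaie [9] determine the stepsize ratio needed for local convergence. Oracle lower bounds for the uncoupled problem appear in [10, 11]. None of these treats a growing penalty on a coupled constraint, which is the source of the instability found here.

Our upper bound uses the tracking scheme of [1, 12] and the variance recursion of [13]. The gain comes from the sharper estimates in Section 2.

## 2. Sharper Estimates for the Smooth Approximation

Fix $M\ge20$.

**Assumption 2.1.**

1. $X$ and $Y$ are nonempty, convex and compact, and $\|y\|\le M$ on $Y$. The diameter of $X$ is unrestricted.
2. $f$ is concave and each $c_i$ is convex in $y$. On $X\times Y$, the quantities $|f|$, $\|\nabla f\|$ and $\|\nabla c\|$ are at most $M$, and $\nabla f$ and $\nabla c$ are $M$-Lipschitz.
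3. For each $x\in X$ there is $\tilde y\in Y$ with $c_i(x,\tilde y)\le-1/M$ for all $i$.

Item 3 implies the constraint qualification used for SPACO in [2, Proposition 2.12].

**Assumption 2.2.** The oracles $\nabla_xF$ and $\nabla_yF$ are unbiased and have variance at most $M^2$. Moreover $\mathbb E\|\nabla_xF(z;\xi)-\nabla_xF(z';\xi)\|^2\le M^2\|z-z'\|^2$ for $z,z'\in X\times Y$.

Let $L=f-\lambda^\top c$. We measure accuracy by the KKT residual

$$R(x,y)=\inf_{\lambda\ge0}\Big\{\|x-\mathcal P_X(x-\nabla_xL)\|+\|y-\mathcal P_Y(y+\nabla_yL)\|+\|[c]_+\|+\sum_i\lambda_i|c_i|\Big\}.$$

The infimum allows any multiplier estimate. Projected residuals never exceed normal-cone residuals, so our lower bounds also hold for the $\varepsilon$-KKT criterion of [6].

Write $y_k^*(x)$ for the maximizer of $\psi_k(x,\cdot)$ on $Y$, and define

$$\lambda_k^*(x)=\rho_k[c(x,y_k^*(x))]_+,\qquad z_k^*=(y_k^*,\lambda_k^*),\qquad \mathcal G_k(x)=\frac{x-\mathcal P_X(x-\alpha_k\nabla\varphi_k(x))}{\alpha_k}.$$

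**Proposition 2.3.** *Let Assumption 2.1 hold, with $\rho_k=\rho_0k^t$, $\sigma_k=\sigma_0k^{-t}$ and $0<t<1$. Put $y^*=y_k^*(x)$ and*

$$D_k(x,y)=\langle\nabla_y\psi_k(x,y^*)-\nabla_y\psi_k(x,y),\,y-y^*\rangle.$$

*There is a constant $C$, depending only on $M,\rho_0,\sigma_0$, with the following properties.*

1. *$\|\lambda_k^*\|\le C$ and $|\varphi_k|\le C$. The gradient $\nabla\psi_k$ is bounded by $C\rho_k$ and is $C\rho_k$-Lipschitz in $y$.*
2. *$\sigma_k\|y-y^*\|^2\le D_k$ and $\|\nabla\psi_k(x,y)-\nabla\psi_k(x,y^*)\|^2\le CD_k/\sigma_k$.*
3. *$\|z_j^*(x')-z_k^*(x)\|\le C\|x'-x\|/\sigma_k+C(j-k)/k$ for $j\in\{k,k+1\}$. Hence $\nabla\varphi_k$ is $C/\sigma_k$-Lipschitz.*
4. *If $\alpha_k\le1$, then $R(x,y)\le C(\|\mathcal G_k(x)\|+\|y-y^*\|+\sigma_k)$.*

Without a Slater condition, [1, Lemma D.5] gives a Lipschitz constant of order $\sigma_k^{-3}$ for $\nabla\varphi_k$. Item 3 reduces it to $\sigma_k^{-1}$ under that condition.

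## 3. The Exact Convergence Exponent

### 3.1. Algorithm Description

Let $\Psi_k$ be $\psi_k$ with $f$ replaced by an average of $\lceil k^\nu\rceil$ independent samples. The value $\nu=0$ is the method of [1], and $\nu=\infty$ denotes exact gradients. With fresh batches $\xi_k^y,\xi_k^x$ and weights $\eta_k\in(0,1]$, SPACO performs

$$\begin{aligned}
y^{k+1}&=\mathcal P_Y\big(y^k+\beta_k\nabla_y\Psi_k(x^k,y^k;\xi_k^y)\big),\\
d^k&=\nabla_x\Psi_k(x^k,y^{k+1};\xi_k^x)+(1-\eta_k)\big(d^{k-1}-\nabla_x\Psi_{k-1}(x^{k-1},y^k;\xi_k^x)\big),\\
x^{k+1}&=\mathcal P_X(x^k-\alpha_kd^k).
\end{aligned}$$

We start at $k=1$, where the second term of $d^k$ is omitted. A *power schedule* is

$$\alpha_k=\alpha_0k^{-a},\qquad\beta_k=\beta_0k^{-b},\qquad\rho_k=\rho_0k^{r},\qquad\sigma_k=\sigma_0k^{-q},$$

with all eight constants positive. Write $R_k=R(x^k,y^k)$. The worst-case error of a schedule is

$$\mathcal E(K)=\sup\ \min_{1\le k\le K}\big(\mathbb E R_k^2\big)^{1/2}.$$

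The supremum runs over initial points and over problems satisfying Assumptions 2.1 and 2.2.

### 3.2. Convergence Analysis

**Theorem 3.1 (upper bound).** *Let Assumptions 2.1 and 2.2 hold. Take*

$$r=q=t>0,\qquad b=t+s,\qquad s\ge0,\qquad 3t+s\le a<1,\qquad \eta_k=\eta_0k^{-s},$$

*with $\eta_0\in(0,1]$. There is $\kappa>0$, depending only on $M,\rho_0,\sigma_0$, with the following property. If $\beta_k\le\kappa\sigma_k$ and $\alpha_k\le\kappa\beta_k\sigma_k^2$ for all large $k$, then*

$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\big[\|\mathcal G_k(x^k)\|^2+\|y^k-y_k^*(x^k)\|^2\big]=O(K^{a-1}+K^{-s-\nu}),$$

$$\frac1K\sum_{k=K}^{2K-1}\mathbb ER_k^2=O(K^{a-1}+K^{-s-\nu}+K^{-2t}).$$

*The implied constants depend only on $M$ and the schedule.*

The two stepsize conditions hold automatically when $s>0$ and $a>3t+s$.

**Theorem 3.2 (lower bound).** *For every $\nu\in[0,\infty]$, every power schedule and every sequence $\eta_k$, there is a constant $C$ such that $\mathcal E(K)\ge K^{-\gamma(\nu)}/C$ for all $K$.*

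**Corollary 3.3.** *The best rate of $\mathcal E(K)$ over power schedules is $\Theta(K^{-\gamma(\nu)})$. In the worst case over the class, reaching accuracy $\varepsilon$ with such a schedule takes $\Omega(\varepsilon^{-5})$ iterations and, for finite $\nu$, $\Omega(\varepsilon^{-7})$ samples. Both bounds are attained at $\nu=2/5$.*

*Proof.* In Theorem 3.1 take $t=\gamma(\nu)$, $s=\max\{2t-\nu,0\}$ and $a=3t+s$, with $\beta_0$ and then $\alpha_0$ small. By (2), $5t+s\le1$, so all three terms are $O(K^{-2t})$. Theorem 3.2 gives the matching bound. Finally, $K$ iterations use $\Theta(K^{1+\nu})$ samples. ∎

The two extreme cases are as follows.

| Oracle | $\alpha_k$ | $\beta_k$ | $\sigma_k$ and $1/\rho_k$ | $\eta_k$ | $\mathcal E(K)$ |
|---|---|---|---|---|---|
| single samples | $k^{-5/7}$ | $k^{-3/7}$ | $k^{-1/7}$ | $k^{-2/7}$ | $\Theta(K^{-1/7})$ |
| exact gradients | $k^{-3/5}$ | $k^{-1/5}$ | $k^{-1/5}$ | constant | $\Theta(K^{-1/5})$ |

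**Corollary 3.4.** *Take the schedule of [1]: $r=q=t$, $b=t+s$, $a=6t+s$ and $\eta_k=\eta_0k^{-s}$, with $s>3t$ and $8t+s<1$. Then $\mathcal E(K)=\Theta(K^{-t})$, and $t<1/11$.*

The lower bound of Theorem 3.2 also holds, for large $K$, if the parameters and the batch size are frozen at their values for $k=K$. This covers constant parameters chosen as powers of the horizon; see Appendix D.3.

## 4. An Example: An Oscillation Sustained by the Penalty

Consider the following problem, with inner variable $(y,w)$ and $1\le\bar x<\pi/2$:

$$\min_{|x|\le\bar x}\ \max_{|y|\le10,\ 0\le w\le2}\ \{(y+1)\sin x-2w\ \mid\ \sin x-w\le0\}.\tag{3}$$

It satisfies Assumption 2.1, and its inner problem is a linear program. The value function is $9|\sin x|$. The KKT points are $x=w=0$, $|y|\le1$, with multiplier $\lambda=y+1$.

**Theorem 4.1.** *Let a power schedule satisfy*

$$b<a<1,\qquad a-b<2\min\{r,q\},\qquad\beta_k\rho_k\le1\ \text{ for all large }k.$$

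*There are $\bar x$ and $C$ such that SPACO on (3), with exact gradients, $x^1=\bar x$ and any $(y^1,w^1)$, satisfies:*

1. *$R_k\ge C^{-1}\sqrt{\alpha_k/\beta_k}$ for all large $k$.*
2. *For all large $K$, at least $K/70$ indices $k\in[K,2K)$ have $|y^k|\ge3$ and $R_k\ge1/C$.*

*In particular, the iterates have accumulation points that are not KKT points.*

The mechanism can be described informally. Put $\theta=\sqrt{\alpha/\beta}$ and $\chi=x/\theta$. The variable $w$ responds quickly, so the outer player feels a concave kink $-|x|$. After rescaling time, the iteration resembles

$$\dot\chi=-y+\operatorname{sign}\chi,\qquad\dot y=\chi-(\sigma/\theta)y.$$

Along this flow, $\chi^2+y^2$ changes at rate $2|\chi|-2(\sigma/\theta)y^2$. The kink adds energy, and the regularization cannot remove it when $\sigma\ll\theta$. The orbit therefore circles the KKT set at distance of order $\theta$ or more.

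**Corollary 4.2.** *Let $r=q=t$, $b=t+s$, $\eta_k=\eta_0k^{-s}$, $s>0$ and $a<1$.*

- *If $a-b>2t$, then $K^{-1}\sum_{k=K}^{2K-1}\mathbb ER_k^2\to0$ on every problem satisfying Assumptions 2.1 and 2.2.*
- *If $a-b<2t$, this average stays bounded away from zero on some such problem, with exact gradients.*

*Proof.* The first claim follows from Theorem 3.1. The second follows from Theorem 4.1 if $a>b$, and from Lemma D.2 if $a\le b$. ∎

## 5. Scope

As in [1, Theorem 3.5], our criterion is the best expected error among the iterates. We prove nothing about averaged outputs, adaptive stepsizes, or schedules with several phases. The upper bound needs the Slater condition, whereas [1, Theorem 3.5] does not. The exact exponent without a constraint qualification remains open.

## A. Proof for Proposition 2.3

We drop the index $k$ where possible. Note that $\rho\sigma=\rho_0\sigma_0$. Put $\lambda(y)=\rho[c(x,y)]_+$ and $\lambda^*=\lambda(y^*)$. By Danskin's theorem, $\nabla\varphi_k(x)=\nabla_xL(x,y^*,\lambda^*)$.

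*Item 1.* The concave function $L(x,\cdot,\lambda^*)-\frac\sigma2\|\cdot\|^2$ has the same gradient at $y^*$ as $\psi(x,\cdot)$. Hence $y^*$ maximizes it over $Y$. Compare its values at $y^*$ and $\tilde y$, using $\lambda^{*\top}c(x,y^*)\ge0$. This gives

$$\|\lambda^*\|_1\le M(2M+\sigma_0M^2/2).$$

Also $\psi(x,\tilde y)\le\varphi_k(x)\le M$. The map $\lambda(\cdot)$ is $\rho M$-Lipschitz, so it is bounded by $C\rho$. The claims about $\nabla\psi$ follow.

*Item 2.* Concavity of $f$, convexity of the $c_i$, and nonnegativity of $\lambda(y)$ and $\lambda^*$ give

$$\begin{aligned}D_k&\ge\sigma\|y-y^*\|^2+(\lambda(y)-\lambda^*)^\top\big(c(x,y)-c(x,y^*)\big)\\&\ge\sigma\|y-y^*\|^2+\|\lambda(y)-\lambda^*\|^2/\rho.\end{aligned}$$

Since $\lambda^*$ is bounded,

$$\|\nabla\psi(x,y)-\nabla\psi(x,y^*)\|\le C\|y-y^*\|+M\|\lambda(y)-\lambda^*\|.$$

Squaring this bound proves the claim.

*Item 3.* The operator $T_x(y,\lambda)=(-\nabla_yL,-c)$ is monotone on $Y\times\mathbb R_+^p$. Let $H_k=\operatorname{diag}(\sigma_kI,\rho_k^{-1}I)$. Then $z=z_k^*(x)$ solves the variational inequality for $T_x+H_k$ on this set. Add that inequality to the one for $z'=z_j^*(x')$ and use monotonicity:

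$$\langle H_k(z-z'),z-z'\rangle\le\langle T_{x'}(z')-T_x(z')+(H_j-H_k)z',\ z-z'\rangle.$$

Here $z'$ is bounded, $H_k\succeq(\sigma_k/C)I$, and $\|H_{k+1}-H_k\|\le C\sigma_k/k$. This proves the bound on $\|z-z'\|$. The formula for $\nabla\varphi_k$ then gives its Lipschitz constant.

*Item 4.* Use $\lambda^*$ in the definition of $R$. Each of the four terms is $C$-Lipschitz in $y$, so it suffices to bound them at $y^*$.

The first is at most $\|\mathcal G_k(x)\|$, because $\|x-\mathcal P_X(x-\alpha v)\|/\alpha$ is nonincreasing in $\alpha$. The second is at most $\sigma M$. The last two equal $\|\lambda^*\|/\rho$ and $\|\lambda^*\|^2/\rho$. ∎

## B. Proof for Theorem 3.1

In this appendix $C$ depends only on $M,\rho_0,\sigma_0$, while $C'$ may depend on the whole schedule. We take $\kappa\le1$ and $k$ large. Write

$$e_k=y^k-y_k^*(x^k),\qquad u_k=d^k-\nabla_x\psi_k(x^k,y^{k+1}),\qquad D_k=D_k(x^k,y^k),$$

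$$\Delta x_k=x^{k+1}-x^k,\qquad\Delta y_k=y^{k+1}-y^k,\qquad\delta_k^2=M^2k^{-\nu}.$$

**Step 1: Tracking the inner solution.** Let $y^*=y_k^*(x^k)$, and let $v$ be the sampled ascent direction minus $\nabla_y\psi_k(x^k,y^*)$. We have $y^*=\mathcal P_Y(y^*+\beta_k\nabla_y\psi_k(x^k,y^*))$. Firm nonexpansiveness of the projection gives

$$\begin{aligned}\|y^{k+1}-y^*\|^2&\le\|e_k+\beta_kv\|^2-\|\beta_kv-\Delta y_k\|^2\\&\le\|e_k\|^2+2\beta_k\langle e_k,v\rangle+2\beta_k^2\|v\|^2-\tfrac12\|\Delta y_k\|^2.\end{aligned}$$

Conditionally on the past, $\mathbb E\langle e_k,v\rangle=-D_k$ and $\mathbb E\|v\|^2\le CD_k/\sigma_k+\delta_k^2$. Since $\beta_k\le\kappa\sigma_k$, for small $\kappa$ we get

$$\mathbb E\|y^{k+1}-y^*\|^2\le\mathbb E\big[\|e_k\|^2-\beta_kD_k-\tfrac12\|\Delta y_k\|^2\big]+2\beta_k^2\delta_k^2.$$

Apply Young's inequality with parameter $\beta_k\sigma_k/2$, and use items 2 and 3 of Proposition 2.3:

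$$\mathbb E\|e_{k+1}\|^2\le\mathbb E\Big[\|e_k\|^2-\frac{\beta_k}{2}D_k-\frac12\|\Delta y_k\|^2+\frac{C\|\Delta x_k\|^2}{\beta_k\sigma_k^3}\Big]+4\beta_k^2\delta_k^2+\frac{C}{\beta_k\sigma_kk^2}.\tag{4}$$

**Step 2: Descent of the approximation.** Let $E_k=\|d^k-\nabla\varphi_k(x^k)\|^2$. Items 1 and 2 give

$$E_k\le C\big(\|u_k\|^2+D_k/\sigma_k+\|\Delta y_k\|^2/\sigma_k^2\big).$$

The projection satisfies $\langle d^k,\Delta x_k\rangle\le-\|\Delta x_k\|^2/\alpha_k$. By item 3 and $\alpha_k=o(\sigma_k)$,

$$\varphi_k(x^{k+1})\le\varphi_k(x^k)-\frac{\|\Delta x_k\|^2}{2\alpha_k}+\alpha_kE_k.$$

We also have $\|\mathcal G_k(x^k)\|^2\le2\|\Delta x_k\|^2/\alpha_k^2+2E_k$ and $\varphi_{k+1}\le\varphi_k+M^2(\sigma_k-\sigma_{k+1})$. Therefore

$$\frac{\alpha_k}{8}\|\mathcal G_k(x^k)\|^2+\frac{\|\Delta x_k\|^2}{4\alpha_k}\le\varphi_k(x^k)-\varphi_{k+1}(x^{k+1})+2\alpha_kE_k+M^2(\sigma_k-\sigma_{k+1}).\tag{5}$$

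**Step 3: Variance of the estimator.** Let $N_k(\cdot)$ be the error of the batch estimate of $\nabla_xf$ at iteration $k$. The penalty terms are deterministic and cancel, so

$$u_k=(1-\eta_k)u_{k-1}+N_k(x^k,y^{k+1})-(1-\eta_k)N_k(x^{k-1},y^k).$$

Assumption 2.2 then gives

$$\mathbb E\|u_k\|^2\le(1-\eta_k)\mathbb E\|u_{k-1}\|^2+2\eta_k^2\delta_k^2+2M^2\,\mathbb E\big[\|\Delta x_{k-1}\|^2+\|\Delta y_k\|^2\big].\tag{6}$$

By item 1,

$$\mathbb E\|\Delta y_k\|^2\le C'\eta_k^2,\qquad\mathbb E\|\Delta x_{k-1}\|^2\le C'\big(\eta_k^2+\alpha_k^2\,\mathbb E\|u_{k-1}\|^2\big).$$

Since $\alpha_k^2=o(\eta_k)$, inequality (6) shows that $\mathbb E\|u_k\|^2$ and $\mathbb E\|\Delta x_k\|^2$ are bounded by $C'$.

**Step 4: Summation.** Let $S_G,S_D,S_x,S_y,S_u$ be the sums over $K\le k<2K$ of the expectations of

$$\|\mathcal G_k(x^k)\|^2,\quad D_k,\quad\|\Delta x_k\|^2,\quad\|\Delta y_k\|^2,\quad\|u_k\|^2,$$

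respectively. Let $\alpha,\beta,\sigma,\eta$ be the parameter values at $K$. Each changes by at most a factor of two on this window. Put

$$Z=\frac{\alpha}{\beta\sigma}(\beta S_D+S_y),\qquad A=1+\alpha K^{1-s-\nu}.$$

Sum (4) and multiply by $\alpha/(\beta\sigma)$. Using $\alpha\le\kappa\beta\sigma^2$ and $\beta K\to\infty$, we obtain

$$Z\le C\kappa^2S_x/\alpha+C'A.$$

Sum (6). Because $\alpha^2/\eta\to0$ and $\beta\sigma/\eta\to0$, for large $K$ we have

$$\alpha S_u\le C'A+C'\frac{\alpha^2}{\eta}\cdot\frac{S_x}{\alpha}+C'\frac{\beta\sigma}{\eta}Z\le C'A+\kappa^2\frac{S_x}{\alpha}+Z.$$

Sum (5) and use $\beta\le\sigma$:

$$\alpha S_G+S_x/\alpha\le C(1+\alpha S_u+Z)\le C'A+C\kappa^2S_x/\alpha.$$

Choose $\kappa$ so that $C\kappa^2\le1/2$ in the last inequality. Then $\alpha S_G+Z\le C'A$.

Since $Z\ge\alpha\sum_k\mathbb E\|e_k\|^2/2$, division by $\alpha K$ proves the first bound. Item 4 gives the second. ∎

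## C. Proof for Theorem 4.1

With an exact $x$-oracle, induction gives $d^k=\nabla_x\psi_k(x^k,y^{k+1})$ for any weights $\eta_k$. Define

$$\lambda_k=\rho_k[\sin x^k-w^k]_+,\qquad\mu_k=\rho_k[\sin x^k-w^{k+1}]_+.$$

On (3), SPACO becomes

$$\begin{aligned}
y^{k+1}&=\mathcal P_{[-10,10]}\big(y^k+\beta_k(\sin x^k-\sigma_ky^k)\big),\\
w^{k+1}&=\mathcal P_{[0,2]}\big(w^k+\beta_k(\lambda_k-2-\sigma_kw^k)\big),\\
x^{k+1}&=\mathcal P_X\big(x^k-\alpha_k(y^{k+1}+1-\mu_k)\cos x^k\big).
\end{aligned}$$

Put $\theta_k=\sqrt{\alpha_k/\beta_k}$, $\omega_k=\sqrt{\alpha_k\beta_k}$ and $g_k=\beta_k\rho_k$. The hypotheses imply

$$\theta_k\downarrow0,\qquad\sigma_k=o(\theta_k),\qquad1/\rho_k=o(\theta_k),\qquad1/k=o(\omega_k),\qquad1/k=o(g_k).$$

In Steps 1–3, every $o(\cdot)$ term and every threshold on $k$ depends only on the schedule, not on $\bar x$ or the initial point.

**Step 1: Eventually $\mu_k\le3$.** For large $k$ we have $g_k\le1$ and $\sigma_k\le1/4$. The $w$-update gives

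$$\mu_k\le(1-g_k)\lambda_k+\tfrac52g_k\le(1-g_k/6)\max\{\lambda_k,3\}.$$

(If the projection onto $w=2$ is active, then $\mu_k=0$.) Next, $|x^{k+1}-x^k|\le\alpha_k(11+\mu_k)$, $\alpha_k\rho_k=o(g_k)$ and $\rho_{k+1}/\rho_k=1+o(g_k)$. Hence

$$\lambda_{k+1}\le(1+o(g_k))\mu_k+o(g_k)\le(1-g_k/7)\max\{\lambda_k,3\}.$$

We always have $\lambda_k\le\rho_k$, and $\sum g_k=\infty$. So eventually $\lambda_k,\mu_k\le3$, and then

$$|x^{k+1}-x^k|\le12\alpha_k.\tag{7}$$

**Step 2: The penalty acts as a kink.** Let $W_k=[\sin x^k-7/(4\rho_k)]_+$. The next iterate $w^{k+1}$ is at most the value at $w^k$ of the map

$$w\mapsto\big[w+\beta_k(\rho_k[\sin x^k-w]_+-2)\big]_+.$$

This map is nondecreasing because $g_k\le1$. For $w\ge W_k$ it is at most $[w-\beta_k/4]_+$. Therefore

$$w^{k+1}\le\big[\max\{w^k,W_k\}-\beta_k/4\big]_+.$$

By (7), $W_{k+1}\ge W_k-\beta_k/8$ for large $k$. So $[w^k-W_k]_+$ falls by at least $\beta_k/8$ per step until it vanishes, and it then stays zero. As $\sum\beta_k=\infty$, eventually $w^{k+1}\le W_k$.

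It follows that $\mu_k\ge\min\{\rho_k\sin x^k,\,7/4\}$. Also $\mu_k=0$ when $x^k\le0$. Put $p_k=\mu_k-1$ and $\chi_k=x^k/\theta_k$. Since $1/\rho_k=o(\theta_k)$,

$$|p_k|\le2,\qquad\chi_kp_k\ge\tfrac34|\chi_k|-o(1).\tag{8}$$

**Step 3: An invariant region.** Let $Q_k=\chi_k^2+(y^k)^2-\chi_ky^k/10$. It lies between $0.95$ and $1.05$ times $\chi_k^2+(y^k)^2$. We claim that $Q_k\ge25$ implies $Q_{k+1}\ge25$ for all $k\ge k_0$.

Suppose first that $Q_k>64$. Then $\max\{|\chi_k|,|y^k|\}>5.5$. By (7), this maximum falls by only $o(1)$ in one step. So $Q_{k+1}\ge25$.

Now suppose that $25\le Q_k\le64$. Then $|\chi_k|,|y^k|\le9$, and neither $x$ nor $y$ is projected. Dropping indices,

$$\chi_{k+1}=\chi+\omega(p-y)+o(\omega),\qquad y^{k+1}=y+\omega\chi+o(\omega).$$

By (8) and $|\chi|\le9$,

$$\begin{aligned}\frac{Q_{k+1}-Q_k}{\omega}&=2\chi p+\frac{y^2-py-\chi^2}{10}+o(1)\\&\ge0.6|\chi|+\frac{|y|(|y|-2)}{10}-o(1).\end{aligned}$$

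Because $Q_k\ge25$, either $|\chi|\ge3$ or $|y|\ge3$. In both cases the right side is at least $0.3-o(1)$. This proves the claim.

**Step 4: Entering the region.** Enlarge $k_0$ so that $\theta_{k_0}\le1/6$. We have $\mu_k\le\rho_k$ and $\cos x\le\pi/2-x$. Hence, for every $k\ge1$,

$$\pi/2-x^{k+1}\le\big(1+\alpha_k(11+\rho_k)\big)(\pi/2-x^k).$$

Choose $x^1=\bar x$ so close to $\pi/2$ that $x^{k_0}\ge1$. Then $Q_{k_0}\ge25$. By Step 3,

$$\max\{|\chi_k|,|y^k|\}\ge3\qquad\text{for all }k\ge k_0.\tag{9}$$

**Step 5: The residual.** The partial derivatives of $L$ in $x$, $y$ and $w$ are $(y+1-\lambda)\cos x$, $\sin x$ and $\lambda-2$.

Take a multiplier $\lambda\ge5/2$. If $w\le3/2$, the $w$-residual is at least $1/2$. If $w>3/2$, then $\lambda|c|\ge5/4$. So it suffices to consider $\lambda<5/2$.

- Let $y\ge3$. If $x\ge-1/2$, the $x$-residual is at least $\min\{1/2,\cos\bar x\}$. Otherwise the $y$-residual is at least $\sin(1/2)$. The case $y\le-3$ is analogous, because then $y+1-\lambda\le-2$. Thus $R_k\ge1/C$ whenever $|y^k|\ge3$.
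- Let $|y^k|<3$. By (9), the $y$-residual is $|\sin x^k|\ge\frac2\pi\cdot3\theta_k\ge\theta_k$.

This proves item 1.

**Step 6: Counting bad iterates.** Since $1/\omega_k=o(k)$, the parameters are constant up to a factor $1+o(1)$ on any stretch of $O(1/\omega_k)$ iterations.

Suppose that $|y^k|<3$ and $\chi_k\ge3$; the other sign is symmetric. While $|y|<3$, (7) and (9) keep $\chi\ge3$, so $y$ increases by at least $\omega$ per step. It reaches $3$ within $7/\omega$ steps.

During the next $\lfloor1/(8\omega)\rfloor$ steps, (7) keeps $x\ge\theta$. Then $\sin x>10\sigma$, so $y$ does not decrease.

Thus every block of $\lceil8/\omega\rceil$ iterations contains at least $\lfloor1/(8\omega)\rfloor$ with $|y|\ge3$. Indeed, either its first $\lfloor1/(8\omega)\rfloor$ iterations qualify, or the preceding argument starts at one of them. Splitting $[K,2K)$ into such blocks proves item 2. ∎

## D. Proof for Theorem 3.2

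### D.1. Auxiliary Lemmas

All instances below satisfy Assumptions 2.1 and 2.2 and have exact $x$-oracles, so $\eta_k$ plays no role. An absent variable ranges over $\{0\}$, and an absent constraint is $c\equiv-1$. Only Lemma D.5 uses noise.

**Lemma D.1 (short descent steps).** *$\mathcal E(K)\ge(1+\sum_{k\le K}\alpha_k)^{-1/2}$.*

*Proof.* Call the right side $\varepsilon$. Take $f=-\varepsilon x$ on $X=[0,1/\varepsilon]$, with $x^1=0$. For $k\le K$ we have $x^k+\varepsilon\le1/\varepsilon$, so $R_k=\varepsilon$. ∎

**Lemma D.2 (no timescale separation).** *If $a\le b$, some instance has $\liminf R_k>0$.*

*Proof.* Choose $h\in(0,1]$ with $2h^2\le\alpha_0/\beta_0$, so that $\alpha_k\ge2h^2\beta_k$ for all $k$. Take

$$f=hxy-x^2/2\qquad\text{on }[-h,h]\times[-2,2].$$

The origin is the only KKT point. Put $v=hy$, $u=x-v$ and $Q=u^2+v^2$. A step without projection is

$$v^+=v+m,\qquad u^+=(1+\alpha)(u-m),\qquad m=\beta\big(h^2(u+v)-\sigma v\big).$$

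Consequently, for large $k$,

$$Q^+\ge Q+2m(v-u)+4h^2\beta(u-m)^2\ge Q+\big(2h^2-o(1)\big)\beta Q\ge Q.$$

If a projection is active, then $Q^+\ge h^2/2$. So $Q_{k+1}\ge\min\{Q_k,h^2/2\}$ for all $k\ge k_0$.

Near the origin, step $k$ is a nonzero linear map with determinant $(1+\alpha_k)(1-\beta_k\sigma_k)$. This vanishes for at most one $k$. Hence some small initial point gives $Q_{k_0}>0$. The iterates then stay in a compact set on which the continuous function $R$ is positive. ∎

**Lemma D.3 (long ascent steps).** *If $\beta_k\rho_k\ge1$ for all large $k$, some instance has $\liminf R_k>0$.*

*Proof.* Let $g_k=\beta_k\rho_k$. Choose $\ell\in[4,5]$ such that $1-\beta_k\sigma_k-\ell^2g_k\ne0$ for all $k$. Take $(y,w)\in[-1,1]\times[0,1]$, $f=-w$, and the two constraints $\pm\ell y-w\le0$.

Fix $k_0$ beyond which $g_k\ge1$ and $\beta_k\sigma_k\le1$. Start with $w^1=0$ and a sufficiently small $y^1\ne0$. Up to time $k_0$, the variable $w$ stays zero, and $y$ is multiplied by the nonzero factors above.

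Suppose that $k\ge k_0$ and $w^k\le\ell|y^k|/2$. The violation then lies between $\ell|y^k|/2$ and $\ell|y^k|$. Therefore

$$|y^{k+1}|\ge\min\{1,\,7g_k|y^k|\},\qquad w^{k+1}\le\min\{1,\,\tfrac32g_k\ell|y^k|\}\le\ell|y^{k+1}|/2.$$

By induction, eventually $|y^k|=1$. The violation is then at least $3$. ∎

**Lemma D.4 (bias).**

1. *If $b\le1$ and $\beta_k\rho_k\le1$ eventually, some instance has $R_k\ge1/(2\rho_k)$ eventually.*
2. *If $b+q\le1$, some instance has $R_k\ge\sigma_k/4$ eventually.*

*Proof.* For item 1, take $f=y$ and $c=y/2$ on $Y=[-1,1]$. For large $k$, the update

$$y\mapsto\mathcal P_Y\big(y+\beta_k(1-\sigma_ky-\rho_k[y]_+/4)\big)$$

is nondecreasing. It raises every $y\le1/\rho_k$ by at least $\beta_k/2$. Since $\sum\beta_k=\infty$, some late iterate has $y^k\ge1/\rho_k$. Monotonicity preserves this inequality, and $R_k\ge y^k/2$.

For item 2, take $f=-(y-1)^2/2$ on $Y=[0,2]$, so that $R=|1-y|$. For large $k$, the update is nondecreasing and lowers every $y\ge1-\sigma_k/4$ by at least $\beta_k\sigma_k/2$. Since $\sum\beta_k\sigma_k=\infty$, the same argument gives $y^k\le1-\sigma_k/4$ eventually. ∎

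**Lemma D.5 (noise).** *Let $0<\gamma\le1/5$. Suppose that $b>\gamma$, $q>\gamma$, $a-b>2\gamma$ and $b+\nu<3\gamma$. Then some instance has $\mathbb ER_k^2\ge k^{-2\gamma}/C$ for all large $k$.*

*Proof.* Take $F=xy+\xi y$ on $[-1,1]^2$, where $\xi$ is standard Gaussian. The origin is the only KKT point, and $R=|x|+|y|$ near it. Hence $R\ge(|x|+|y|)/C$ everywhere.

Put $\varepsilon=k^{-\gamma}$. Consider the last $n=\lceil k^{2b+\nu-2\gamma}\rceil$ steps before time $k$. The exponent of $k$ here lies in $(0,4\gamma)$, so $n=o(k)$. Summing over these steps gives

$$\sum\beta_j=o(1/\varepsilon),\qquad\sum\beta_j\sigma_j=o(1),\qquad\sum\alpha_j=o(\varepsilon).\tag{10}$$

The noise increments of $y$ in this window are independent Gaussians with total variance $\Theta(\varepsilon^2)$. Let $\mathcal A$ be the event that all their partial sums are at most $1/10$ in absolute value. Kolmogorov's inequality gives $\Pr(\mathcal A)=1-o(1)$.

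Condition on the state $(x',y')$ at time $k-n$. By (10), $x$ moves by $o(\varepsilon)$ in the window. If $|x'|\ge2\varepsilon$, then $|x^k|\ge\varepsilon$ and we are done. Otherwise $|x^j|\le3\varepsilon$ throughout, and the drift terms of $y$ have absolute sum $o(1)$. Two cases remain.

*Case $|y'|\ge1/2$.* On $\mathcal A$, the unprojected increments over any subinterval sum to at most $1/5+o(1)$ in absolute value. Hence $|y^k|\ge1/5$ on $\mathcal A$.

*Case $|y'|<1/2$.* On $\mathcal A$ no projection occurs. There $y^k$ equals the solution $\hat y^k$ of the unprojected linear recursion, which is Gaussian.

Consider the response of this recursion to a unit impulse in $y$, and let $m$ be its largest $y$-magnitude in the window. Its $x$-component is at most $m\sum\alpha_j$ in magnitude. By (10), its $y$-component differs from $1$ by at most

$$m\Big(\sum\beta_j\sum\alpha_j+\sum\beta_j\sigma_j\Big)=o(m).$$

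So that component is $1+o(1)$, and $\hat y^k$ has variance $\Theta(\varepsilon^2)$. Whatever its mean, $|\hat y^k|\ge\varepsilon/C$ with probability at least $1/2$. Intersecting with $\mathcal A$ completes the proof. ∎

### D.2. Proof for Theorem 3.2 and Corollary 3.4

Let $\gamma=\gamma(\nu)$. If $a\ge1-2\gamma$, then $\sum_{k\le K}\alpha_k=O(K^{2\gamma})$, and Lemma D.1 proves the theorem. Assume from now on that $a<1-2\gamma$.

We first find one instance with $\mathbb ER_k^2\ge k^{-2\gamma}/C$ for all large $k$. Each case below assumes that the earlier ones fail.

1. If $a\le b$, use Lemma D.2.
2. If $\beta_k\rho_k>1$ eventually, use Lemma D.3. Otherwise $\beta_k\rho_k\le1$ eventually, so $r\le b<a<1-2\gamma$.
3. If $\min\{r,q\}\le\gamma$, use Lemma D.4.
4. If $a-b\le2\gamma$, then $a-b<2\min\{r,q\}$. Use item 1 of Theorem 4.1.
5. Otherwise $\gamma<r\le b<1-4\gamma$. This forces $\gamma<1/5$, so $\nu$ is finite and $7\gamma=1+\nu$. Hence $b+\nu<3\gamma$, and Lemma D.5 applies.

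It remains to exclude an exact KKT point among the finitely many early iterates. Append an independent outer coordinate $x_0\in[-1,1]$, started at $1$, with objective $hx_0^2/2$ and $h=\min\{1,1/(2\alpha_0)\}$. The enlarged instance still satisfies the assumptions, and the other coordinates evolve as before.

The new coordinate never reaches zero. The residual of the product is at least the residual of either factor. Thus $\mathbb ER_k^2\ge k^{-2\gamma}/C$ for every $k\ge1$, after enlarging $C$. ∎

For Corollary 3.4, the hypotheses give $a-1<-2t$, $s>2t$ and $11t<1$. Theorem 3.1 then gives $\mathcal E(K)=O(K^{-t})$. Item 1 of Lemma D.4, with the appended coordinate, gives the reverse bound. ∎

### D.3. Parameters Frozen at the Horizon

Suppose that all parameters and the batch size equal their values at $K$ throughout the run. The same case analysis applies, with limits taken as $K\to\infty$. Lemma D.1 is unchanged. In the other cases, start directly inside the invariant set:

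- Lemma D.2: $(x,y)=(h,0)$.
- Lemma D.3: $(y,w)=(1,0)$.
- Lemma D.4: $y=1/\rho$ in item 1, and $y=1-\sigma/4$ in item 2.
- Theorem 4.1: $\bar x=1$ and $(x,y,w)=(-1,0,0)$. Then $\lambda_1\le3$, $w^1\le W_1$ and $Q_1\ge25$.

In Lemma D.5, define $\varepsilon$ and $n$ from $K$, and start at $(x,y)=(0,1)$. For $k>n$ the proof is unchanged. For $k\le n$, the case $|y'|\ge1/2$ applies to the window that begins at the initial point. ∎
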